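\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newdefinition{remark}[theorem]{Remark}
\newproof{proof}{Proof}

\def\norm#1{\left\Vert#1\right\Vert}
\def\E{{\mathbb E}}
\def\Pb{{\mathbb P}}
\def\R{{\mathbb R}}
\def\e{\varepsilon}
\def\err{{\mathrm{err}}}

\begin{document}

\begin{frontmatter}

\title{Why is the approximate $k$-NN classifier consistent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pestov has shown that the $k$-NN classifier in $\R^d$ stays consistent when approximate nearest neighbours vote in place of exact ones, provided the data distribution has a density and $k\in\omega(\log n)\cap o(n)$. We give a short proof which uses only Luzin's theorem and the pigeonhole principle. It applies to every norm and to every $k\to\infty$ with $k=o(n)$. An example on the line shows that the assumption of a density cannot be removed. We also give a self-contained account of the companion theorem on Borel dimensionality reduction.
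\end{abstract}

\end{frontmatter}

\section{Introduction}

Stone's theorem \cite{stone} says that a majority vote among the $k$ nearest neighbours of a point of $\R^d$ is asymptotically optimal, whatever the distribution of data. A search algorithm, however, often promises less than this: it returns some $k$ datapoints, each at most $1+c$ times as far away as the true $k$-th nearest neighbour. Can such voters still be trusted?

The first of the two main theorems of Pestov's article \cite{pestov} (Theorem 5.1 there) says that they can, if the distribution has a density and $k\in\omega(\log n)\cap o(n)$. The original proof, which is the only one we know of, combines five tools:
\begin{itemize}
\item a variant of Stone's criterion for weighted voting rules;
\item the Cover--Hart lemma;
\item the Lebesgue differentiation theorem;
\item the uniform Glivenko--Cantelli theorem for balls, through their VC dimension;
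\item Stone's geometric lemma on cones.
\end{itemize}

Our proof (Theorem \ref{t:main}) needs none of the five. Take a compact set $K$ of nearly full measure on which the regression function and the density are continuous. By the pigeonhole principle, most queries have all their voters within a distance $r$ of order $(k/n)^{1/d}$. For such a query in $K$, the voters in $K$ are reliable. The others lie in a collar of width $r$ around $K$, and the measure of this collar tends to zero. It follows that the $r$-ball around the query contains, on average, only $o(k)$ datapoints outside $K$. They do no harm even if the algorithm returns all of them.

The closest earlier argument is the proof of Stone's theorem by Collins, Kumari and Pestov \cite[Section 3.3]{CKP}, from which we take the idea of sorting the voters according to a Luzin set. There the voters outside $K$ are controlled by Stone's geometric lemma, which we replace with the collar estimate. The bound on sparsely occupied cells that we use is also known, up to a constant factor: see \cite[Chapter 19]{SSBD} and \cite[Theorem 2(a)]{EKN}. We obtain it in two lines by the familiar leave-one-out symmetry.

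Remarks 5.3 and 5.4 in \cite{pestov} ask whether the density and the condition $k\in\omega(\log n)$ are needed. The new proof removes the latter, and Proposition \ref{p:singular} shows that the former cannot be dropped.

The second main theorem of \cite{pestov} (Theorem 7.1), which its author regards as the central one, says that universal consistency of the $k$-NN rule survives a Borel isomorphism. This is a change of variables, and we claim no new idea for it. We prove it in a few lines, and then verify its hypothesis for $\R^d$ by altering one step of our main argument. Thus neither theorem is left resting on a quoted consistency result.

We take these matters in the same order, after recalling the learning model. Sections \ref{s:model} and \ref{s:ann} contain the whole proof of Theorem \ref{t:main}.

\section{Learning by majority vote\label{s:model}}

Let $(X_0,Y_0),(X_1,Y_1),\ldots$ be independent random elements of $\R^d\times\{0,1\}$ with a common law $\mu$. The pairs numbered $1$ to $n$ form the {\em sample}, and $X_0$ is the {\em query}. Write $\nu$ for the law of $X_0$, and $\eta\colon\R^d\to[0,1]$ for a Borel version of the {\em regression function} $\Pb(Y_0=1\mid X_0=x)$.

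A {\em classifier} is a Borel function $g\colon\R^d\to\{0,1\}$. Its error is $\err_\mu(g)=\mu\{(x,y)\colon g(x)\neq y\}$, and the infimum of the errors is the {\em Bayes error} $\ell^\ast(\mu)$. A rule producing classifiers $g_n$ from samples is {\em consistent} if $\err_\mu(g_n)\to\ell^\ast(\mu)$ in probability. Since $\ell^\ast(\mu)\leq\err_\mu(g_n)\leq 1$, this is equivalent to $\E\,\err_\mu(g_n)\to\ell^\ast(\mu)$. The rule is {\em universally consistent} if this holds for all $\mu$. The same definitions apply in any standard Borel space.

Our rules select a set $S\subseteq\{1,\ldots,n\}$ of $k=k_n$ {\em voters} and output the majority label among $Y_i$, $i\in S$. A tied vote may be resolved either way. As in \cite[Sections 5.2--5.3]{pestov}, the selection does not see the labels: $S$ is a measurable function of $X_0,X_1,\ldots,X_n$ and, possibly, of a random seed independent of the data. Put
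\[D=\frac1k\sum_{i\in S}\left\vert\eta(X_i)-\eta(X_0)\right\vert\in[0,1].\]
The following estimate is standard (cf.\ \cite[Chapters 2 and 6]{DGL}).

\begin{lemma}
\label{l:vote}
Every such rule satisfies $\E\,\err_\mu(g_n)-\ell^\ast(\mu)\leq k^{-1/2}+2\,\E D$.
\end{lemma}

\begin{proof}
Let $\bar Y=k^{-1}\sum_{i\in S}Y_i$. An optimal prediction at $X_0$ is $1$ if $\eta(X_0)>1/2$ and $0$ otherwise. The opposite prediction adds $\vert2\eta(X_0)-1\vert$ to the conditional probability of error, and the rule makes it only if $1/2$ lies in the closed interval between $\bar Y$ and $\eta(X_0)$. So the left-hand side is at most $2\,\E\vert\bar Y-\eta(X_0)\vert$. Given $X_0,\ldots,X_n$ and the seed, $\bar Y$ is an average of $k$ independent Bernoulli variables. Its conditional standard deviation is at most $1/(2\sqrt k)$, and its conditional mean is within $D$ of $\eta(X_0)$. \qed
\end{proof}

The one result that we quote is the following (see \cite[Theorem 17.12]{kechris}).

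\begin{theorem}[Luzin]
Let $\nu$ be a Borel probability measure on $\R^d$, let $h\colon\R^d\to\R^p$ be Borel, and let $\e>0$. There is a compact set $K$ with $\nu(K)>1-\e$ such that $h\vert_K$ is continuous.
\end{theorem}

\section{The approximate nearest neighbour rule\label{s:ann}}

\subsection{Definition and statement of the theorem}

Fix a norm on $\R^d$ and a number $c\geq0$. Let $R$ be the $k$-th smallest of the distances $\norm{X_i-X_0}$, $1\leq i\leq n$. A {\em $(k,c)$-ANN classifier} is any rule as in Section \ref{s:model} whose voters satisfy
\[\norm{X_i-X_0}\leq(1+c)R\quad\mbox{for all }i\in S.\]

\begin{theorem}
\label{t:main}
Suppose that $\nu$ has a density $f$ with respect to the Lebesgue measure, that $k\to\infty$, and that $k/n\to0$. Then every $(k,c)$-ANN classifier is consistent.
\end{theorem}

\begin{remark}
Theorem 5.1 of \cite{pestov} is the case of the Euclidean norm and $k/\log n\to\infty$. As there, the voters may be chosen by an adversary who knows $\mu$, and nothing is assumed about $f$ or $\eta$ beyond measurability.
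\end{remark}

\subsection{Proof of Theorem \ref{t:main}}

By Lemma \ref{l:vote}, it suffices to show that $\E D\to0$. Fix $\e\in(0,1)$. Luzin's theorem, applied to $(\eta,f)$, gives a compact set $K$ with $\nu(K)>1-\e$ on which $\eta$ is uniformly continuous and $f$ is bounded, say by $M$. Let $w$ be the modulus of continuity of $\eta\vert_K$.

\smallskip
{\em Step 1: the voters are close to the query.} Enclose $K$ in a cube, of diameter $\Delta$. Choose positive integers $m=m_n$ with $km^d/n\to\e$; this is possible because $n/k\to\infty$. Partition the cube into $m^d$ cells of diameter $\Delta/m$, and set $r=(1+c)\Delta/m$. Then
\begin{equation}
\label{eq:r}
r\to0,\qquad\mbox{and}\qquad nr^d/k\mbox{ stays bounded.}
\end{equation}

Call an index $j\in\{0,\ldots,n\}$ {\em lonely} if $X_j$ lies in a cell holding at most $k$ of the points $X_0,\ldots,X_n$, counted with multiplicity. There are at most $km^d$ lonely indices, so by symmetry
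\[\Pb(0\mbox{ is lonely})\leq\frac{km^d}{n+1}\to\e.\]
If $X_0\in K$ and $0$ is not lonely, then the cell of $X_0$ holds at least $k$ sample points. Hence $R\leq\Delta/m$, and all the voters are within $r$ of $X_0$.

\smallskip
{\em Step 2: the voters inside $K$.} In the case just described, a voter in $K$ contributes at most $w(r)/k$ to $D$. Any other voter contributes at most $1/k$, and is counted in
\[N=\sharp\{i\in S\colon X_0\in K,\ X_i\notin K,\ \norm{X_i-X_0}\leq r\}.\]
In the remaining cases we use $D\leq1$. Therefore
\[\E D\leq\Pb(X_0\notin K)+\Pb(0\mbox{ is lonely})+w(r)+\E N/k,\]
and since $w(r)\to0$,
\begin{equation}
\label{eq:D}
\limsup_{n\to\infty}\E D\leq2\e+\limsup_{n\to\infty}\E N/k.
\end{equation}

\smallskip
{\em Step 3: the voters outside $K$.} As $K$ is closed, each point counted in $N$ belongs to the collar
\[U_r=\{y\colon0<\mathrm{dist}(y,K)\leq r\}.\]
These sets decrease to the empty set as $r\downarrow0$, so $\nu(U_r)\to0$. Let $B_r(y)$ be the closed $r$-ball around $y$, and $vr^d$ its volume. Dropping the condition $i\in S$, and using the independence of $X_i$ and $X_0$, we get
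\begin{equation}
\label{eq:collar}
\frac{\E N}k\leq\frac nk\int_{U_r}\nu\left(K\cap B_r(y)\right)d\nu(y)\leq Mv\,\frac{nr^d}k\,\nu(U_r).
\end{equation}
By (\ref{eq:r}), this tends to zero. Thus $\limsup\E D\leq2\e$, and $\e$ was arbitrary. \qed

\section{Singular distributions}

Distance ties played no part above, and the density was used only in (\ref{eq:collar}). Yet without a density the theorem fails, even in the absence of ties. The construction below borrows its arrangement of masses from an example of Preiss in Hilbert space, reproduced in \cite[Section 2]{CKP}.

\begin{proposition}
\label{p:singular}
Let $c>0$, $k_n\to\infty$ and $k_n/n\to0$. There are a law $\mu$ on $\R\times\{0,1\}$, with $\nu$ atomless and $\ell^\ast(\mu)=0$, and a $(k,c)$-ANN classifier such that $\limsup_n\E\,\err_\mu(g_n)\geq1/2$.
\end{proposition}

\begin{proof}
Take $q\in(0,1/2)$ with $1+q\leq(1+c)(1-2q)$. An interval $I=[a,a+l]$ contains the disjoint intervals
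\[I^{(i)}=[a+q^il,\ a+(1+q)q^il],\qquad i\geq1.\]
The distance from $I^{(i)}$ to each of the others, and to the complement of $I$, is at least $(1-2q)q^il$.

Let $[0,1]$ be the only interval of generation $0$. Given integers $N_j\geq2$, an interval $I$ of generation $j-1$ has {\em children} $I^{(1)},\ldots,I^{(N_j)}$, which belong to generation $j$, and a {\em decoy} $I^{(N_j+1)}$. Let $C$ be the Cantor set of points covered by every generation. Put $p_0=1/2$ and $p_j=p_{j-1}/N_j$.

Distribute the label $1$ over $C$, giving mass $p_j$ to each interval of generation $j$. Distribute the label $0$ by spreading mass $2^{-j}p_{j-1}$ uniformly over the decoy of each interval of generation $j-1$, for all $j\geq1$. Each label has total mass $1/2$, and $\nu$ is atomless. The decoys miss $C$, so $\ell^\ast(\mu)=0$. An interval of generation $j$ has $\nu$-measure at most $2p_j$.

The parameters are chosen recursively. Knowing $p_{j-1}$, take first a sample size $n_j$ larger than the previous ones, and then $N_j$, so that
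\[n_j2^{-j}p_{j-1}\geq2k_{n_j}\qquad\mbox{and}\qquad 2n_jp_j\leq1/j.\]
The rule selects the first $k$ sample points outside $C$ within distance $(1+c)R$ of the query, if there are that many. Otherwise it selects $k$ exact nearest neighbours.

Let $n=n_j$, and fix a query $x\in C$, lying in the child $I^{(i)}$ of an interval $I=[a,a+l]$ of generation $j-1$. With probability at least $1-1/j$, the sample misses $I^{(i)}$. Then $R\geq(1-2q)q^il$ almost surely. The decoy of $I$ lies between $a$ and $x$, hence within distance $(1+q)q^il\leq(1+c)R$ of $x$. The number of sample points in this decoy is binomial with mean at least $2k$. By Chebyshev's inequality, it is less than $k$ with probability at most $2/k$. So, with probability at least $1-1/j-2/k$, all the voters have the label $0$ and $x$ is misclassified. It remains to recall that $\nu(C)=1/2$. \qed
\end{proof}

\section{Borel reduction of the domain}

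\begin{theorem}[Pestov {\cite[Theorem 7.1]{pestov}}]
\label{t:borel}
Let $\phi$ be a Borel isomorphism of a standard Borel space $\Omega$ onto a metric space $(Z,d_Z)$ in which the $k$-NN rule is universally consistent. Then the $k$-NN rule on $\Omega$ for the metric $\rho(x,y)=d_Z(\phi(x),\phi(y))$ is universally consistent.
\end{theorem}

The proof is the original one, with the auxiliary notions taken out.

\begin{proof}
If the pairs $(X_i,Y_i)$ are i.i.d.\ with law $\mu$, then the pairs $(\phi(X_i),Y_i)$ are i.i.d.\ with some law $\mu'$. The map $g\mapsto g\circ\phi$ is a bijection between the classifiers on $Z$ and those on $\Omega$, and $\err_\mu(g\circ\phi)=\err_{\mu'}(g)$. Hence $\ell^\ast(\mu)=\ell^\ast(\mu')$. Distances and labels agree in the two samples, so, with the same tie-breaking, their $k$-NN classifiers satisfy $g_n=g_n'\circ\phi$. Thus $\err_\mu(g_n)=\err_{\mu'}(g_n')\to\ell^\ast(\mu)$ in probability. \qed
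\end{proof}

To apply the theorem with $Z=\R^d$, and in particular to reduce a problem to the line, one needs the following.

\begin{theorem}[Stone \cite{stone}]
If $k\to\infty$ and $k/n\to0$, the $k$-NN rule in $\R^d$ is universally consistent.
\end{theorem}

\begin{proof}
Apply Luzin's theorem to $\eta$ alone and take $c=0$. Steps 1 and 2 do not involve $f$, so (\ref{eq:D}) holds for every $\mu$. We replace (\ref{eq:collar}) by Stone's cone argument (cf.\ \cite[Lemma 3.3]{CKP}).

For distinct $i,j\in\{0,\ldots,n\}$, say that $i$ {\em sees} $j$ if fewer than $k$ indices $t\neq i$ satisfy $\norm{X_t-X_i}<\norm{X_j-X_i}$. The index $0$ sees every voter. Exchanging $X_0$ and $X_i$ in the $i$-th term below gives
\begin{align*}
\E N&\leq\sum_{i=1}^n\Pb(X_0\in K,\ X_i\in U_r,\ 0\mbox{ sees }i)\\
&=\E\left[\chi_{U_r}(X_0)\,\sharp\{i\geq1\colon X_i\in K,\ i\mbox{ sees }0\}\right].
\end{align*}
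Partition the unit sphere into finitely many sets, say $\gamma$, of diameter less than $1$. If $u,u'$ lie in the same set and $0<b\leq a$, then
\[\norm{au-bu'}\leq(a-b)+b\norm{u-u'}<a.\]
When $X_0\in U_r$, the points $X_i$ counted above differ from $X_0$. Sort them into $\gamma$ groups by the direction of $X_i-X_0$. A member of a group that is farthest from $X_0$ is strictly closer to every other member than to $X_0$. Since it sees $0$, the group has at most $k$ members. Consequently $\E N/k\leq\gamma\,\nu(U_r)\to0$, and we conclude by (\ref{eq:D}) and Lemma \ref{l:vote}. \qed
\end{proof}

Metric subspaces of $\R^d$ are covered as well. A law on a subspace induces one on $\R^d$, and the classifiers on the subspace are exactly the restrictions of those on $\R^d$.

\section{Discussion}

Proofs that follow Stone bound the expected share of voters in an exceptional set $A$ by a constant times $\nu(A)$. The constant must not depend on $A$, because $A$ is made small only afterwards. Securing this uniformity takes up most of the argument in \cite{pestov}.

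In (\ref{eq:collar}), the constant depends on $K$ and $\e$, and may be very large. This costs nothing, since the relevant exceptional set is the collar $U_r$, which shrinks with $n$ while $K$ stays fixed. For the same reason the estimate can count all the datapoints in the ball, and so never has to ask which of them the search algorithm returns.

The argument does not lift the curse of dimensionality: the constant in (\ref{eq:collar}) contains the factor $(1+c)^d$, in agreement with the instability of queries described in \cite[Section 6]{pestov}. For a related rule based on locality sensitive hashing, with rates of convergence under a H\"older condition on $\eta$, see \cite{EKN}.

\begin{thebibliography}{9}

\bibitem{CKP} B. Collins, S. Kumari, V.G. Pestov, Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension, ESAIM Probab. Stat. 24 (2020) 914--934. Numbering follows arXiv:2003.00894.

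\bibitem{DGL} L. Devroye, L. Gy\"orfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, New York, 1996.

\bibitem{EKN} K. Efremenko, A. Kontorovich, M. Noivirt, Fast and Bayes-consistent nearest neighbors, in: Proc. AISTATS 2020; arXiv:1910.05270.

\bibitem{kechris} A.S. Kechris, Classical Descriptive Set Theory, Springer, New York, 1995.

\bibitem{pestov} V. Pestov, Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality?, Comput. Math. Appl. 65 (2013) 1427--1437; arXiv:1110.4347.

\bibitem{SSBD} S. Shalev-Shwartz, S. Ben-David, Understanding Machine Learning: From Theory to Algorithms, Cambridge University Press, 2014.

\bibitem{stone} C.J. Stone, Consistent nonparametric regression, Ann. Statist. 5 (1977) 595--645.

\end{thebibliography}

\end{document}
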